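# A Non-Resonance Condition for Variable-Frequency Harmonic Control of Single-Channel Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how wide a frequency interval a harmonic integrator can tolerate when the fundamental frequency varies at an arbitrary rate. The plant is linear, time-invariant and stabilizable, with one complex input, one complex output and possibly an input delay. Each harmonic is assigned a *band angle*. It is the sum of the angles under which the swept band is seen from the right half-plane zeros, plus half the product of the width of the band and the delay. For one harmonic and no delay, the two-vertex harmonic synthesis LMIs of Grosso et al. are feasible if and only if this angle is less than $\pi$. For several harmonics the condition remains necessary. On sufficiently narrow intervals it is also sufficient, up to an explicit margin that vanishes with the relative width. For a minimum-phase plant with delay $\tau$ and one harmonic $h$, a stabilizing causal controller exists if and only if $|h|(\omega_{\max}-\omega_{\min})\tau<2\pi$. Linear controllers reach this bound, and nonlinear controllers that measure the frequency cannot exceed it.

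## 1 Introduction

A periodic disturbance is commonly rejected by appending an oscillator to the plant and stabilizing the cascade. At constant frequency, the cascade is stabilizable exactly when the plant is stabilizable and has no zero at the oscillator frequency. This is the non-resonance condition of regulator theory [2,3]. Zeros off the imaginary axis and delays play no part in it.

Two lines of work extend this construction to varying frequencies. The first designs controllers, using adaptive feedforward cancellation [4] or parameter-dependent LMIs [5,6]. Most recently, Grosso et al. [1] showed that LMIs written at the two extreme frequencies certify phase-driven integrators for every frequency profile in between. The second line studies regulator equations for time-varying systems and exosystems [7,8]. In particular, Niu, Astolfi and Scarciotti [7] give a non-resonance condition for one prescribed exosystem trajectory, and an error-feedback design for minimum-phase plants. To our knowledge, neither line tells from the plant data when the LMIs have a solution, or whether any controller can succeed when they have none.

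We address these questions for single-channel time-invariant plants. For one harmonic, LMI feasibility has a closed form: *the all-pass factor of the plant must accumulate less than one full turn of phase across the swept band*. A zero lying on the band counts as a full turn, so the classical condition is a special case. The same condition yields a linear controller when there is a delay. In two cases, a delayed minimum-phase plant and a symmetrically placed pair of zeros, we show that it cannot be relaxed by any causal controller.

Several tools are borrowed. The angle subtended by a band is the weighted length in the sensitivity integrals of Freudenberg and Looze [9]. The necessity proof follows the interpolation approach to gain margins [10] and uses Clark's orthogonality of boundary kernels [11]. The sufficiency proof combines low gain [2], quadratic constraints [12], prediction [14] and Wold's decomposition [17]. For a pure delay, its key inequality is the Wirtinger inequality underlying Bohman's extremal problem [18]. The worst-case profiles are minimum-shift keying [15] and a deterministic version of the Kubo–Anderson telegraph oscillator [16].

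Section 2 recalls the synthesis problem. Section 3 defines the band angle and proves necessity, and Section 4 proves sufficiency. Section 5 treats arbitrary causal controllers, and Section 6 gives examples. One technical proposition is proved in the Appendix.

**Notations:** $M^*$ is the conjugate transpose of $M$, and $\operatorname{Re}M=(M+M^*)/2$. The column of ones is $\mathbf 1$. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and $L^2$ norms. $\mathcal W$ is the space of absolutely continuous $f:[0,\infty)\to\mathbb C$ with $f,f'\in L^2$.

## 2 Harmonic Forwarding under Variable Frequency

Consider the plant

$$\dot x(t)=Ax(t)+Bu(t-\tau),\qquad y=Cx, \tag{1}$$

with $x\in\mathbb C^n$, $u,y\in\mathbb C$ and $\tau\ge0$. Complex signals represent balanced three-phase quantities. Throughout, $(A,B)$ is stabilizable and $N(s)=C\operatorname{adj}(sI-A)B$ is not identically zero. The roots of $N$, counted with multiplicity, are the *zeros*. They are unchanged by state feedback. The plant is *minimum phase* if all zeros have negative real part. We fix $K$ such that $A_K=A-BK$ is Hurwitz, and write

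$$G(s)=C(sI-A_K)^{-1}B=N(s)/d(s),\qquad d(s)=\det(sI-A_K).$$

Let $0<\omega_{\min}<\omega_{\max}$. A *profile* is a continuous function $\omega$ with values in $[\omega_{\min},\omega_{\max}]$, and its phase satisfies $\dot\theta=\omega$. For a finite nonempty set $H$ of nonzero integers, the plant is augmented with

$$\dot z_h=\omega(t)\,e^{-jh\theta(t)}\,y,\qquad h\in H. \tag{2}$$

These are the generalized Park integrators of [1, Section 7] in complex notation.

For $\tau=0$, let $\tilde A(\theta,\omega)$ and $\tilde B$ be the real matrices of the cascade (1)–(2). In their phase-domain form, the *two-vertex LMIs* of [1, Section 6.2] ask for $2\pi$-periodic matrices $S\succ0$, absolutely continuous, and $Y$, bounded, such that almost everywhere

$$-\omega S'+2\operatorname{Re}\big(\tilde A(\theta,\omega)S-\tilde BY\big)\prec0,\qquad\omega\in\{\omega_{\min},\omega_{\max}\}. \tag{3}$$

It is convenient to replace $z_h$ by $v_h=jh\,e^{jh\theta}z_h+y$. This invertible change of variables gives

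$$\dot v_h=jh\omega\,v_h+\dot y. \tag{4}$$

**Property 1.** *The LMIs (3) are feasible if and only if there are constant complex matrices $S=S^*\succ0$ and $Y$ such that, at both vertices,*

$$\operatorname{Re}\left(\begin{bmatrix}A&0\\ \mathbf 1CA&j\omega\operatorname{diag}(h)\end{bmatrix}S-\begin{bmatrix}B\\ \mathbf 1CB\end{bmatrix}Y\right)\prec0. \tag{5}$$

*Proof.* The periodic change of variables $(x,z)\mapsto(x,v)$ acts on (3) by congruence and makes its coefficients constant. Integrating over one period removes $S'$ and gives a constant solution. The coefficients commute with multiplication by $j$. Averaging this solution with its conjugate under that multiplication therefore gives a complex-linear solution. The converse follows by undoing the change of variables. $\square$

## 3 The Band Angle

Put $\omega_0=(\omega_{\min}+\omega_{\max})/2$, $\Delta=(\omega_{\max}-\omega_{\min})/2$ and $\Delta_h=|h|\Delta$. Harmonic $h$ sweeps the band

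$$I_h=[h\omega_0-\Delta_h,\;h\omega_0+\Delta_h].$$

**Definition 1.** For $\operatorname{Re}s>0$, let

$$\angle_h(s)=\int_{I_h}\frac{\operatorname{Re}s}{|j\nu-s|^2}\,d\nu$$

be the angle subtended at $s$ by the segment $jI_h$. On the imaginary axis, put $\angle_h(s)=\pi$ if $s\in jI_h$, and $\angle_h(s)=0$ otherwise. The *band angle* is

$$\gamma_h=\tau\Delta_h+\sum_{N(s_i)=0,\ \operatorname{Re}s_i\ge0}\angle_h(s_i). \tag{6}$$

If no zero lies on $jI_h$, then $2\gamma_h$ is the phase lag accumulated across $I_h$ by the all-pass factor $e^{-s\tau}\prod_{\operatorname{Re}s_i>0}\frac{s-s_i}{s+\bar s_i}$.

**Theorem 1.** *Let $\tau=0$. If the LMIs (3) are feasible, then $\gamma_h<\pi$ for every $h\in H$.*

*Proof.* The principal block of (5) associated with $(x,v_h)$ is the inequality (5) for $H=\{h\}$. It thus suffices to treat one harmonic. Write $YS^{-1}=(K_x,k)$, $P=S^{-1}$ and

$$M(\lambda)=\begin{bmatrix}A&0\\CA&\lambda\end{bmatrix}-\begin{bmatrix}B\\CB\end{bmatrix}(K_x,k).$$

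By convexity, the set $\mathcal D=\{\lambda\in\mathbb C:\operatorname{Re}(PM(\lambda))\prec0\}$ contains $jI_h$. For $\lambda\in\mathcal D$, the polynomial

$$\chi_\lambda(s)=\det(sI-M(\lambda))=(s-\lambda)\det(sI-A+BK_x)+k\,sN(s) \tag{7}$$

is Hurwitz. Since $\chi_\lambda(\lambda)=k\lambda N(\lambda)$, no zero lies on $jI_h$.

Only the last row and column of $\operatorname{Re}(PM(\lambda))$ depend on $\lambda$. Taking the Schur complement of the remaining block shows that $\mathcal D$ is defined by an inequality $a|\lambda|^2+\operatorname{Re}(b\lambda)+c<0$ with $a\ge0$. Hence $\mathcal D$ is an open disc, a half-plane or the whole plane.

Suppose that $\gamma_h\ge\pi$. Then there are $\nu_1<\nu_2$ in $I_h$ and a unimodular multiple $\Theta$ of the all-pass factor with $\Theta(j\nu_1)=\Theta(j\nu_2)=1$. Choose a closed disc in $\mathcal D$ whose boundary contains $j\nu_1$ and $j\nu_2$. For a suitable real $\varphi$, the map

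$$m(\lambda)=e^{j\varphi}\frac{\lambda-j\nu_1}{\lambda-j\nu_2}$$

sends this disc onto the closed left half-plane, including $\infty$. Set $f=e^{j\varphi}\chi_{j\nu_1}/\chi_{j\nu_2}$. Since $\chi_\lambda$ is affine in $\lambda$, the equality $f(s)=m(\lambda)$ implies $\chi_\lambda(s)=0$. It follows that $\operatorname{Re}f>0$ on the closed right half-plane. Moreover, (7) gives

$$f(s)-m(s)=e^{j\varphi}\,\frac{j(\nu_1-\nu_2)\,k\,sN(s)}{(s-j\nu_2)\chi_{j\nu_2}(s)}.$$

Let $w(s)=\dfrac{(1-\Theta)^2}{\Theta\,(s-j\nu_1)^2}$. On the imaginary axis, $w=|1-\Theta|^2/(\nu-\nu_1)^2\ge0$, so that $\operatorname{Re}\int fw\,d\nu>0$. On the other hand,

$$fw=(f-m)w+\frac{e^{j\varphi}(\Theta-1)}{(s-j\nu_1)(s-j\nu_2)}+\frac{e^{j\varphi}(\Theta^{-1}-1)}{(s-j\nu_1)(s-j\nu_2)}.$$

The first two terms have no pole in the closed right half-plane, since $N$ cancels the zeros of $\Theta$. The third has no pole in the closed left half-plane. All three are $O(s^{-2})$ at infinity. By Cauchy's theorem $\int fw\,d\nu=0$, a contradiction. $\square$

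## 4 Stabilization below the Critical Angle

Several integrators must share one input. The following margin accounts for this.

**Definition 2.** Let $\beta=\Delta/\omega_0$ and $\bar h=\max_H|h|$. The *crosstalk angle* is

$$\alpha=\begin{cases}0,&H=\{h\},\\ \arcsin\beta,&H=\{h,-h\},\\ 2\pi\bar h\beta,&\text{otherwise.}\end{cases}$$

The *angle condition* holds if $\gamma_h+\alpha<\pi$ for all $h\in H$ and, in the third case, $\bar h\beta<1/4$.

### 4.1 A frequency-domain inequality

Define $Q(\nu)=\operatorname{diag}\big((\nu-h\omega_0)^2-\Delta_h^2\big)$. Its entry of index $h$ is nonpositive exactly on $I_h$.

**Proposition 1.** *Under the angle condition, there are $c>0$ and a stable, strictly proper rational row $R$ such that $F(s)=e^{-s\tau}sG(s)R(s)$ satisfies*

$$Q(\nu)+\operatorname{Re}\big(\mathbf 1F(j\nu)\big)\succeq c(1+\nu^2)I\qquad\text{for all }\nu\in\mathbb R. \tag{8}$$

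The proof is given in the Appendix. Note that (8) is convex in $R$.

### 4.2 Controller synthesis

Let $p(t)=e^{A\tau}x(t)+\int_{t-\tau}^te^{A(t-r)}Bu(r)\,dr=x(t+\tau)$ be the predicted state. Consider the controller

$$u=-Kp-\varepsilon\,R(s)v, \tag{9}$$

where $R$ is realized with a Hurwitz state matrix and state $\xi$. It uses the phase, through $v$, but not the frequency. The closed-loop state $X$ consists of $x$, $v$, $\xi$ and the input history in $L^2(-\tau,0)$.

**Theorem 2.** *Assume the angle condition. For all sufficiently small $\varepsilon>0$, the controller (9) exponentially stabilizes (1)–(2), uniformly over all profiles. If $\tau=0$, the LMIs (3) are also feasible.*

*Proof.* Let $\iota$ be the norm of $X(0)$. Since $\dot p=A_Kp-\varepsilon BRv$ and $y(t)=Cp(t-\tau)$ for $t\ge\tau$, we have

$$\dot y=\rho-\varepsilon\,Fv.$$

Here $Fv$ is the zero-state response, and the free response satisfies $\|\rho\|\le c_1\iota$. Below, the constants $c_i$ do not depend on the profile, on the horizon $T$ or on $\varepsilon\le1$.

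Let $E=\|v\|_{L^2(0,T)}$ and $b=|v(0)|+|v(T)|$. Extend $v|_{[0,T]}$ by $e^tv(0)$ for $t<0$ and by $e^{T-t}v(T)$ for $t>T$. Applying (8) and Parseval's identity to this extension gives

$$cE^2\le\sum_h\int_0^T\!\big(|\dot v_h-jh\omega_0v_h|^2-\Delta_h^2|v_h|^2\big)+\operatorname{Re}\int_0^T\overline{\mathbf 1^\top v}\;Fv+c_2(b^2+bE).$$

By (4), each integrand in the sum is at most $2\Delta_h|v_h||\dot y|+|\dot y|^2$. Also, $\|\dot y\|_{L^2(0,T)}\le c_1\iota+c_3\varepsilon E$. Again by (4), $\frac12\frac d{dt}|v|^2=\operatorname{Re}(\overline{\mathbf 1^\top v}\,\dot y)$, so that

$$\operatorname{Re}\int_0^T\overline{\mathbf 1^\top v}\;Fv\le\frac{|v(0)|^2-|v(T)|^2}{2\varepsilon}+\frac{c_4}{\varepsilon}\,\iota E.$$

Combining these estimates yields

$$cE^2+\frac{|v(T)|^2}{2\varepsilon}\le c_5\big(\varepsilon E^2+|v(T)|^2+|v(T)|E\big)+\frac{c_5}{\varepsilon}\,\iota(\iota+E).$$

For small fixed $\varepsilon$, Young's inequality bounds $E^2+|v(T)|^2$ by a multiple of $\iota^2$. The other components of $X$ are generated by stable filters driven by $v$. Hence, for some $\kappa$ independent of the profile,

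$$\sup_t\|X(t)\|^2+\int_0^\infty\|X\|^2\le\kappa\|X(0)\|^2.$$

The class of profiles is shift invariant, so this bound holds from every initial time. Consequently $t\|X(t)\|^2\le\kappa^2\|X(0)\|^2$, and iteration gives uniform exponential decay.

Now let $\tau=0$. Write the closed loop as $\dot X=\mathsf AX+\mathsf Bw$, where $w_h=jh(\omega-\omega_0)v_h$ enters through $\dot v_h=jh\omega_0v_h+w_h+\dot y$. The matrix $\mathsf A$ is Hurwitz by the first part. Consider the Hermitian form

$$\sigma(X,w)=\sum_h\Big(|w_h|^2-\Delta_h^2|v_h|^2+\varepsilon^{-1}\operatorname{Re}(\bar v_hw_h)\Big).$$

If $X=(j\nu I-\mathsf A)^{-1}\mathsf Bw$, then $w_h=j(\nu-h\omega_0)v_h+\varepsilon F(j\nu)v$. Therefore

$$\sigma=v^*\big(Q+\operatorname{Re}(\mathbf 1F)\big)v+O(\varepsilon)(1+|\nu|)|v|^2.$$

For small $\varepsilon$, (8) bounds this below by $c'|w|^2$, with $c'>0$ independent of $\nu$. Under these two hypotheses, the strict KYP lemma [13] provides $P=P^*$ such that

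$$2\operatorname{Re}\,X^*P(\mathsf AX+\mathsf Bw)<\sigma(X,w)\qquad\text{for all }(X,w)\ne0.$$

Taking $w=0$ shows that $P\succ0$. Taking $w_h=jh(\omega-\omega_0)v_h$ gives $\sigma\le0$, so $P$ is a Lyapunov matrix at both vertices.

Write (9) as $u=-\mathsf KX$. Let $S$ be the $(x,v)$ block of $P^{-1}$, and let $Y$ consist of the $(x,v)$ columns of $\mathsf KP^{-1}$. The $(x,v)$ block of the Lyapunov inequality for $P^{-1}$ is then (5). $\square$

**Corollary 1.** *For $\tau=0$ and $H=\{h\}$, the LMIs (3) are feasible if and only if $\gamma_h<\pi$.*

**Remark 1.** A real plant with a real resonator becomes the case $H=\{h,-h\}$ after complexification, and real parts of a complex LMI solution give a real one. Its LMIs are thus feasible if $\gamma_h<\pi-\arcsin\beta$ and infeasible if $\gamma_h\ge\pi$.

## 5 Limits on Arbitrary Causal Controllers

The failure of an LMI could merely reflect the use of quadratic Lyapunov functions. We now show that the limit is intrinsic in two cases.

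**Definition 3.** For each initial condition, a *causal controller* assigns a locally integrable input to every profile, subject to two requirements:

1. The input on $[0,t]$ depends only on the profile on $[0,t]$.
2. On each bounded time interval, $x$ is bounded uniformly over the profiles.

It is *stabilizing* if $(x,z)\to0$ for every initial condition and every profile.

The controller may be nonlinear, dynamic and time-varying, and it may measure $x$, $z$, $\theta$ and $\omega$. In both proofs below, the initial condition is $x(0)=0$ and $z_h(0)=1$, with zero input history.

### 5.1 Input delay

**Theorem 3.** *If $\tau\Delta_h\ge\pi$ for some $h\in H$, then no causal controller is stabilizing.*

*Proof.* Put $T=\tau/2$ and $J_k=[kT,(k+1)T]$. Let $Y_k$ bound $|y|$ on $J_{k+1}$ over all profiles. Since $\Delta_hT\ge\pi/2$, we can choose smooth pulses $0\le\phi_k<\Delta$, supported inside $J_k$, whose areas $\psi_k=|h|\int\phi_k$ are so close to $\pi/2$ that

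$$\eta_k:=\omega_{\max}TY_k|\cos\psi_k|\le2^{-k-2}.$$

Consider the profiles $\omega=\omega_0+\sum_{k\ge0}a_k\phi_k$ with $a_k=\pm1$. Because of the delay, $y$ on $[0,(k+2)T]$ depends only on $a_0,\dots,a_{k-1}$.

Let $M_k$ be the average of $z_h((k+1)T)$ over $a_k$. It is a function of $a_0,\dots,a_{k-1}$, and $M_0=1$. The average of $M_{k+1}$ over $a_k$ equals $M_k$ plus the average, over $a_k$ and $a_{k+1}$, of

$$\int_{J_{k+1}}\omega\,e^{-jh\theta}y\,dt.$$

This integral depends on $a_k$ only through a factor $e^{\pm j\psi_k}$. Its average therefore has modulus at most $\eta_k$. Hence one value of $a_k$ gives $|M_{k+1}|\ge|M_k|-\eta_k$.

Choosing the signs successively produces a smooth profile with $|M_k|\ge1/2$ for all $k$. Since $y$ on $J_k$ does not depend on $a_k$, this profile satisfies

$$\tfrac12\le|M_k|\le|z_h(kT)|+\omega_{\max}\int_{J_k}|y|.$$

Thus $(x,z)$ does not tend to zero. $\square$

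**Corollary 2.** *For a minimum-phase plant and $H=\{h\}$, a stabilizing causal controller exists if and only if*

$$|h|\,(\omega_{\max}-\omega_{\min})\,\tau<2\pi.$$

*For a minimum-phase plant and any $H$ with $\bar h\beta<1/4$, one exists if $\bar h\Delta(\tau+2\pi/\omega_0)<\pi$, and none exists if $\bar h\Delta\tau\ge\pi$.*

*Proof.* Here $\gamma_h=\tau\Delta_h$, and $\alpha\le2\pi\bar h\beta$ in all three cases. Apply Theorems 2 and 3. $\square$

Sharing the input among several harmonics therefore costs at most one mean period of additional delay.

### 5.2 A pair of right half-plane zeros

**Theorem 4.** *Let $s_i=\sigma_i+jb_i$, $i=1,2$, be two zeros with $\sigma_i>0$, equal only if that zero is multiple. Put*

$$\nu_{1,2}=\frac{b_1+b_2}2\mp\sqrt{\sigma_1\sigma_2+\frac{(b_1-b_2)^2}4}.$$

*If $\nu_1,\nu_2\in I_h$ for some $h\in H$, then no causal controller is stabilizing.*

*Proof.* For real $\nu$,

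$$(j\nu-s_1)(j\nu-s_2)=-(\nu-\nu_1)(\nu-\nu_2)-j\big[\sigma_1(\nu-b_2)+\sigma_2(\nu-b_1)\big]. \tag{10}$$

Both $b_i$ lie in $(\nu_1,\nu_2)$. The bracket is thus negative at $\nu_1$ and positive at $\nu_2$, and it equals $g_1(\nu-\nu_2)+g_2(\nu-\nu_1)$ with $g_1,g_2>0$. Consequently,

$$Z=\begin{bmatrix}j\nu_1+g_1&-g_1\\-g_2&j\nu_2+g_2\end{bmatrix}$$

has characteristic polynomial $(s-s_1)(s-s_2)$, and $N(Z)=0$.

Let $q=(\nu_1,\nu_2)^\top/h$ and $L=-\int_0^\infty e^{-Zt}qCe^{A_Kt}dt$. Then $LA_K-ZL=qC$ and $LB=-G(Z)q=0$. Whatever the input, $\eta=Lx$ therefore obeys $\dot\eta=Z\eta+qy$. With $i'=3-i$, the quantities $\ell_i=z_h-e^{-jh\theta}\eta_i$ satisfy

$$\dot\ell_i=g_i(\ell_i-\ell_{i'})+(h\omega-\nu_i)\,e^{-jh\theta}\,(y/h+j\eta_i). \tag{11}$$

In particular, $|\dot\ell_i|\le c_1|x|$.

Let $Y_k$ bound $|x|$ on $[k,k+1]$ over all profiles, and divide this interval into steps of length $\delta_k$. At the start of each step, select the index $i$ with the larger $\operatorname{Re}\ell_i$. Move $h\omega$ continuously within $I_h$ to $\nu_i$ in time $\delta_k^2$, and hold it there.

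During the step, $\operatorname{Re}(\ell_i-\ell_{i'})\ge-2c_1Y_k\delta_k$. By (11), $\max_i\operatorname{Re}\ell_i$ decreases by at most $c_2Y_k\delta_k^2$ over the step. It initially equals $1$. If $\sum_kc_2Y_k\delta_k\le1/2$, it is at least $1/2$ at every integer time, and $(x,z)$ does not tend to zero. $\square$

**Corollary 3.** *Let $\tau=0$ and $H=\{h\}$. Assume that $s_1,s_2$ as above are the only zeros in the closed right half-plane, and that $b_1+b_2=2h\omega_0$. The following are equivalent:*

1. *The LMIs (3) are feasible.*
2. *A stabilizing causal controller exists.*
3. *$\Delta_h^2<\sigma_1\sigma_2+(b_1-b_2)^2/4$.*

*Proof.* By (10), the angles subtended by $j[\nu_1,\nu_2]$ at $s_1$ and $s_2$ sum to $\pi$. This interval is concentric with $I_h$. Thus the third statement is equivalent both to $\gamma_h<\pi$ and to $[\nu_1,\nu_2]\not\subset I_h$. Apply Theorems 1, 2 and 4. $\square$

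## 6 Application to Speed Ranges

**Infeasibility without resonance.** Take the stable plant $(45-s)^3/(45+s)^4$, the harmonic $h=1$ and the range $[10,200]$ rad/s used in [1]. The cascade is controllable at every constant speed. However,

$$\gamma_1=3\Big(\arctan\frac{200}{45}-\arctan\frac{10}{45}\Big)\approx3.39>\pi.$$

The LMIs thus have no solution, however many harmonics are allowed in $S$ and $Y$. With $\omega_{\min}=10$, they are feasible exactly when

$$\omega_{\max}<45\tan\Big(\frac\pi3+\arctan\frac29\Big)\approx143\ \text{rad/s}.$$

**Delay.** Take a minimum-phase plant with $\tau=1$ ms and $h=48$. The widest admissible interval has width $2\pi/0.048\approx131$ rad/s, wherever it is located. The model-validity index $\epsilon(t)$ of [1, Section 5] is at most $(\omega_{\max}-\omega_{\min})/\omega_{\min}$. At high speed it can be arbitrarily small on an interval where stabilization is impossible.

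## Conclusion

For single-channel time-invariant plants, the non-resonance condition becomes a bound on an angle once the frequency may vary freely. For one harmonic, this bound decides the feasibility of the two-vertex LMIs. It is the exact limit of causal control for a delayed minimum-phase plant and for a symmetric pair of zeros.

Three points remain open. For several harmonics, a gap of size $\alpha$ separates the necessary and sufficient conditions. For general zero patterns, we have not shown that $\gamma_h\ge\pi$ excludes nonlinear controllers. Finally, rate-bounded profiles and multivariable or phase-periodic plants, such as the full motor model of [1], are not covered.

## Appendix: Proof of Proposition 1

For $f\in\mathcal W$, define

$$\mathcal E_h(f)=\int_0^\infty\big(|f'-jh\omega_0f|^2-\Delta_h^2|f|^2\big).$$

Let $m(s)=sN(s)$ and $\tilde m(s)=\overline{m(-\bar s)}$. The first three lemmas show that $\sum_h\mathcal E_h$ is positive on a suitable class of functions. A duality argument then gives (8).

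### A.1 Addition of angles

We use two kinds of operators on $\mathcal W$. The shift $\mathcal Tf=f(\cdot+\ell)$ is assigned the angle $\gamma=\ell\Delta_h$. For $\sigma=\operatorname{Re}s>0$, the operator

$$\mathcal T_sf=f-2\sigma g,\qquad g(t)=\int_0^\infty e^{-sr}f(t+r)\,dr,$$

is assigned the angle $\gamma=\angle_h(s)$. Since $g'=sg-f$, we have $\mathcal T_s=(\partial_t+\bar s)(\partial_t-s)^{-1}$.

**Lemma 1.** *For either operator, if $a>0$ and $a+\gamma<\pi$, then*

$$\mathcal E_h(f)+\Delta_h\cot a\,|f(0)|^2\ \ge\ \mathcal E_h(\mathcal Tf)+\Delta_h\cot(a+\gamma)\,|\mathcal Tf(0)|^2.$$

*Proof.* After multiplying $f$ by $e^{-jh\omega_0t}$ and translating $s$, we may replace $h\omega_0$ by $0$. For the shift, expand $\int_0^\ell|f'-wf|^2\ge0$ with $w(t)=\Delta_h\cot(a+\Delta_ht)$, and use $w'+w^2=-\Delta_h^2$.

For $\mathcal T_s$, we have $f=sg-g'$ and $\mathcal T_sf=-\bar sg-g'$. Hence $\|f\|^2-\|\mathcal T_sf\|^2=2\sigma|g(0)|^2$, and the same identity holds for the derivatives. With $p=f(0)$ and $q=\mathcal T_sf(0)$, this gives

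$$\mathcal E_h(f)-\mathcal E_h(\mathcal T_sf)=\frac{|\bar sp+sq|^2-\Delta_h^2|p-q|^2}{2\sigma}.$$

The angle satisfies $|s|^2-\Delta_h^2+2j\sigma\Delta_h=|s^2+\Delta_h^2|e^{j\gamma}$. The right-hand side is therefore at least

$$\Delta_h\Big(\cot\gamma\,(|p|^2+|q|^2)-\frac{2|p||q|}{\sin\gamma}\Big).$$

Finally, $\cot a+\cot\gamma$ and $\cot\gamma-\cot(a+\gamma)$ are positive, with product $1/\sin^2\gamma$. The arithmetic–geometric mean inequality concludes the proof. $\square$

### A.2 Crosstalk

**Lemma 2.** *Let $H$ have at least two elements, and assume the angle condition. Then $Q(\nu)$ is positive definite on $\mathbf 1^\perp$ for every $\nu$. If $b_h\in\mathcal W$ and $\sum_hb_h=0$, then*

$$\sum_h\mathcal E_h(b_h)\ge\cot\alpha\sum_h\Delta_h|b_h(0)|^2.$$

*Proof.* Suppose first that $H=\{h,-h\}$, and let $\kappa=|h|(\omega_0^2-\Delta^2)^{1/2}=\Delta_h\cot\alpha$. Then $\operatorname{tr}Q=2(\nu^2+\kappa^2)>0$, which is the first claim. The second follows from

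$$\mathcal E_h(b)+\mathcal E_{-h}(-b)=2\|b'\|^2+2\kappa^2\|b\|^2\ge2\kappa|b(0)|^2.$$

In the remaining case, put $T_0=2\pi/\omega_0$ and $\bar\Delta=\bar h\Delta$, so that $\alpha=\bar\Delta T_0<\pi/2$. If $\xi\perp\mathbf 1$, the function $\sum_h\xi_he^{j(\nu-h\omega_0)t}$ vanishes at $0$ and $T_0$. Wirtinger's inequality gives $\sum_h(\nu-h\omega_0)^2|\xi_h|^2\ge(\omega_0/2)^2|\xi|^2$. Since $\bar\Delta<\omega_0/2$, the first claim follows.

For $0<\ell<T_0$, the function $f_\ell(t)=\sum_he^{jh\omega_0(\ell-t)}b_h(t)$ vanishes at $\ell,\ \ell+T_0,\ \ell+2T_0,\dots$ On $[0,\ell]$, use the shift computation of Lemma 1 with $a\uparrow\pi-\bar\Delta\ell$. On the later intervals, use Wirtinger's inequality. This yields

$$\|f_\ell'\|^2-\bar\Delta^2\|f_\ell\|^2\ge\bar\Delta\cot(\bar\Delta\ell)\,|f_\ell(0)|^2\ge\bar\Delta\cot\alpha\,|f_\ell(0)|^2.$$

Average over $\ell$ using Parseval's identity, and recall that $\Delta_h\le\bar\Delta$ and $\cot\alpha>0$. $\square$

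**Lemma 3.** *Under the angle condition, there are $\delta,c_0>0$ with the following property. If $k_h\in\mathcal W$, $k_h(0)=0$ and $\tilde m(\partial_t)\sum_hk_h=0$ on $(\tau+\delta,\infty)$, then*

$$\sum_h\mathcal E_h(k_h)\ge c_0\sum_h\|k_h\|^2.$$

*Proof.* The angle condition persists when $\Delta$ is slightly increased. It thus suffices to prove $\sum_h\mathcal E_h(k_h)\ge0$ and to apply this with the larger $\Delta$.

Choose $a,\delta>0$ such that $\gamma_h'=a+\delta\Delta_h+\gamma_h<\pi-\alpha$ for all $h$. Obtain $b_h$ from $k_h$ by shifting by $\tau+\delta$ and then applying $\mathcal T_{s_i}$ for every zero with $\operatorname{Re}s_i>0$. The shifted sum is a square-integrable solution of $\tilde m(\partial_t)k=0$. It is therefore annihilated by $\prod_{\operatorname{Re}s_i>0}(\partial_t+\bar s_i)$, and so $\sum_hb_h=0$.

Repeated use of Lemma 1 gives

$$\mathcal E_h(k_h)\ge\mathcal E_h(b_h)+\Delta_h\cot\gamma_h'\,|b_h(0)|^2.$$

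For one harmonic, $b_h=0$. For several, apply Lemma 2 and note that $\cot\alpha+\cot\gamma_h'>0$. $\square$

### A.3 Duality

Suppose that Proposition 1 fails. As $R$ varies, the functions $(Q+\operatorname{Re}(\mathbf 1F))/(1+\nu^2)$ form an affine space of continuous Hermitian functions on $\mathbb R\cup\{\infty\}$, all equal to $I$ at $\infty$. This space misses the open convex cone of positive definite functions.

By the Hahn–Banach and Riesz theorems, some nonzero positive semidefinite matrix measure pairs nonpositively with the whole affine space. Its mass at $\infty$ contributes a nonnegative term, and it cannot be concentrated there. Discard that mass and divide by $1+\nu^2$. We obtain a measure $\mu\ne0$ on $\mathbb R$, with finite second moment, such that

$$\int\operatorname{tr}(Q\,d\mu)\le0,\qquad\int F\,d\mu\,\mathbf 1=0\quad\text{for every }R. \tag{12}$$

Let $\mathcal H$ be the space of row functions with inner product $\langle a,b\rangle=\int a\,d\mu\,b^*$. Let $V_h(t)\in\mathcal H$ be $e^{j\nu t}$ times the unit row of index $h$, and put $\Psi=\sum_hV_h$. These curves are $C^1$. Let $\mathcal H_r$ be the closed span of the $V_h(t)$ with $t\le r$, and let $\Pi_r$ be the orthogonal projection onto it. The union of the $\mathcal H_r$ is dense. Let $\Pi_{-\infty}$ be the projection onto their intersection.

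For $t\le0$, $e^{st}$ is the bounded pointwise limit on the imaginary axis of $(1-st/l)^{-l}(1+s/l)^{-1}$ as $l\to\infty$. By (12) and translation, $\overline{j\nu G(j\nu)}\,\Psi(t)$ is therefore orthogonal to $\mathcal H_r$ whenever $t\ge r+\tau$. Applying the differential operator with symbol $\overline{d(j\nu)}$ gives

$$\tilde m(\partial_t)\langle\Psi(t),a\rangle=0\quad\text{on }(r+\tau,\infty),\qquad a\in\mathcal H_r. \tag{13}$$

Let $(a_i)$ be an orthonormal basis of $\mathcal H_\delta\ominus\mathcal H_0$, and set $k_h^i(t)=\langle V_h(t),a_i\rangle$. These functions vanish for $t\le0$. For every $a\in\mathcal H$,

$$\int_{\mathbb R}\|(\Pi_\delta-\Pi_0)e^{j\nu t}a\|^2dt=\int_{\mathbb R}\big(\|\Pi_{\delta-t}a\|^2-\|\Pi_{-t}a\|^2\big)dt=\delta\big(\|a\|^2-\|\Pi_{-\infty}a\|^2\big). \tag{14}$$

Apply (14) to $V_h(0)$ and to $V_h'(0)-jh\omega_0V_h(0)$. It follows that $k_h^i\in\mathcal W$ and

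$$\delta\int\operatorname{tr}(Q\,d\mu)=\sum_i\sum_h\mathcal E_h(k_h^i)+\delta\int\operatorname{tr}(Q\,d\mu^s). \tag{15}$$

Here $\mu^s$ is the matrix spectral measure of the curves $\Pi_{-\infty}V_h$. These curves are stationary because $\Pi_{-\infty}$ commutes with multiplication by $e^{j\nu t}$.

By (13) and Lemma 3, the double sum in (15) is positive unless all $k_h^i$ vanish.

For the last term, take $a=\Pi_{-\infty}\Psi(0)$ in (13), which is allowed for every $r$. It shows that $\mathbf 1^\top\mu^s\mathbf 1$ is carried by the real $\nu$ with $m(j\nu)=0$. These points lie outside all the bands, so $Q\succ0$ there. Elsewhere the density of $\mu^s$ with respect to its trace has range in $\mathbf 1^\perp$, where $Q$ is positive definite by Lemma 2; for one harmonic, this part of $\mu^s$ is zero. The last term is thus positive unless $\mu^s=0$.

By (12), all $k_h^i$ and $\mu^s$ must vanish. Then (14) gives $V_h(0)=0$ for every $h$, that is, $\mu=0$. This contradiction proves Proposition 1. $\square$
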